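# Cutting Terrains Along Raindrop Paths: a Bicriteria Quasi-Polynomial Approximation Scheme for Placing Retention Basins Under Bounded Overload

Claude

*Autonomous unpublished manuscript*

**Abstract**
We present an approximation scheme for placing retention basins in the flash flood model of Boeckmann and Thielen. It assumes a planar terrain with simple saddles, basins that store water without changing flow directions, and buildings that are assessed at one node each. It also assumes that each depression to be protected would receive at most $K$ times the water it can safely hold. In randomized time $2^{(K\log n/\varepsilon)^{O(1)}}$, where $n$ bounds the instance size, the integer data, and the spread of the rainfall, the scheme finds a plan costing at most $1+\varepsilon$ times the budget. Its damage under $1-\varepsilon$ times the design rain is at most the optimal damage under the design rain. The main idea is to cut the terrain along the paths of random raindrops, along which the effect of an optimal plan changes only polylogarithmically often. Without planarity and the bound $K$, we obtain a polynomial-time algorithm with the same rain slack, damage within a factor $1+\varepsilon$, and a logarithmic budget factor. Hardness results show that the guarantee of the scheme extends neither to non-planar graphs nor to embankments, unless NP has randomized quasi-polynomial algorithms.

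**Keywords** Flood mitigation · Approximation schemes · Planar graphs · Random walks

## 1 Introduction

A municipality that prepares for heavy rain has to decide where to hold water back. These decisions interact. Runoff splits on slopes, fills depressions, and spills over saddles, so the value of one retention basin depends on the others.

Boeckmann and Thielen [1] capture this interplay in a mixed-integer program that selects basins, ditches, and embankments so as to minimize the damage to buildings under a budget. Their experiments involve several thousand nodes and about 20 candidate actions, and large cities have to be subdivided. They close by asking how larger instances can be handled and suggest decomposition methods.

Little is known about what a decomposition can guarantee. Structural measures on two-dimensional terrains have been optimized by heuristic search over hydrodynamic simulations [2], and networks of retention basins have been designed by dynamic programming [3]. Approximation schemes exist for related problems on tree-shaped river networks, such as barrier removal and dam placement [4, 5]. In a tree, two parts of an instance communicate through a single arc. A cut through a terrain may be crossed by polynomially many flows, all depending on the plan.

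Flooding with multiple flow directions has also been studied in computational geometry [6, 7]. These works evaluate a given terrain efficiently by a top-down sweep, which we use as well, but do not optimize measures.

Our algorithm builds on Baker's shifting technique [8], the path separators of Lipton and Tarjan [9], and the tree labeling algorithm of Dinitz, Kortsarz, and Li [10]. Our layers and portals are modeled on those that Thorup [11] uses for distances in planar digraphs. The comparison principle for our network equations is familiar from the clearing model of Eisenberg and Noe [12].

### 1.1 Our Contribution

Under the assumptions listed in the abstract, we show that basin placement on a planar terrain can be decomposed with an arbitrarily small loss (Theorem 1). The number of basins, the number of depressions, and the length of flow paths are unrestricted. As far as we know, this is the first approximation scheme for flood mitigation on two-dimensional terrains; see Table 1.

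The new ingredient is the choice of cuts. Trace a random drop of water backwards to where it fell. At each point, record which share of the flow an optimal plan holds back at each storage location. This vector is a supermartingale, and an entropy argument shows that it moves appreciably only polylogarithmically often. Such a path can be sampled without knowing the optimal plan, and polylogarithmically many numbers describe what crosses it.

We add a polynomial-time algorithm with a logarithmic budget factor that needs neither planarity nor the bound $K$ (Theorem 2), and three hardness results (Proposition 1).

**Table 1** Comparison with earlier work. A tick under "Time bound" means a polynomial or quasi-polynomial bound. The model in [1] allows more kinds of actions than ours.

| Reference | Optimization | 2D terrain | Quality guarantee | Time bound |
|---|---|---|---|---|
| [2] | ✓ | ✓ | | |
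| [1] | ✓ | ✓ | ✓ | |
| [4, 5] | ✓ | | ✓ | ✓ |
| [6, 7] | | ✓ | | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 2 Problem Description and Input Data

**Terrain** A terrain is a connected graph $G=(V,E)$ whose nodes have distinct heights $\mathrm{gh}_v$, positive areas, and rain volumes $r_v>0$. Arcs point downhill. The outgoing arcs of a node carry ratios $\rho(v,w)>0$ that sum to one. We write $r(S)$ and $\rho(v,S)$ for sums over a set $S$.

As in [1], the *pre-sink* with *top* $v$ is the component of $v$ among the nodes of height at most $\mathrm{gh}_v$. Deleting the top splits a pre-sink into smaller pre-sinks, its *children*. As in [7], we assume throughout that *saddles are simple*, meaning that there are at most two children. If there are two, the top is a *saddle*. The sibling of a child $A$ is denoted by $A'$, and terms referring to a missing sibling are zero.

Let $\mathrm{thr}(S)$ be the volume that a pre-sink $S$ holds up to the height of its top. Let $\mathrm{cap}(S)$ be the volume it holds up to the height of its parent's top, with $\mathrm{cap}(V)=\infty$. Thus $\mathrm{thr}(S)$ is the sum of the capacities of its children.

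**Basins** Each candidate basin $a\in\mathcal A$ lies at a node that is not a saddle. It has a volume $c_a$ and a positive integer cost of at most the budget $B$. A *plan* is a set $D\subseteq\mathcal A$, and $c_D(S)$ is the volume it builds in $S$. A basin retains arriving water until it is full and does not change the ratios. At a node without outgoing arcs, this is the same as lowering the node in [1]. We do not model actions that redirect flow, or limits on the number of reluctant landowners.

**Water Levels** Process the nodes from top to bottom. Let $v$ be the top of $S$, and let $\mathrm{in}_v$ be $r_v$ plus the flow into $v$. For each child $A$ of $S$ and each arc $(v,w)$ with $w\in A$, set

$$
\begin{aligned}
d_A&=r(A)+(\text{flow from }V\setminus S\text{ into }A)+\rho(v,A)\,(\mathrm{in}_v-c_D(v))^+,\\
\mathrm{sp}_A&=(d_A-\mathrm{cap}(A)-c_D(A))^+,\\
f(v,w)&=\rho(v,w)\left[(\mathrm{in}_v-c_D(v))^+ +\mathrm{sp}_{A'}/\rho(v,A)\right].
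\end{aligned}\tag{1}
$$

So water is split by the ratios, and what one child cannot hold crosses the saddle. The *load* $L(S)=L(S;D,r)$ is $r(S)$ plus the flow entering $S$. It is the volume that $S$ would receive if it were bottomless. From (1),

$$
L(S)\ \ge\ L(A)=d_A+\mathrm{sp}_{A'}\ \ge\ L(S)-c_D(v)-\mathrm{cap}(A')-c_D(A').\tag{2}
$$

The water levels are obtained by starting with $S=V$. If $L(S)>\mathrm{thr}(S)+c_D(S)$, then $S$ is covered by one lake of volume $\min\{L(S)-c_D(S),\mathrm{cap}(S)\}$. Otherwise, its top is dry and we continue with its children. For $D=\emptyset$, this is the top-down description of the water levels in [1, Appendix 4].

**Goals** A *goal* $j$ consists of a node, an elevation $\mathrm{lev}_j$ not below that node, and a positive integer weight. It is *met* if the water surface at the node does not exceed $\mathrm{lev}_j$. The *value* of a plan is the weight of the goals it meets, and its *damage* is the weight of the others. The hazard classes of [1], for a building assessed at one node, give one goal per threshold.

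The *depression* $S_j$ is the component of the goal's node among the nodes of height at most $\mathrm{lev}_j$. It is a pre-sink, and its volume $\mathrm{vol}_j$ below $\mathrm{lev}_j$ satisfies $\mathrm{thr}(S_j)\le\mathrm{vol}_j<\mathrm{cap}(S_j)$. The *overload* of the goal is $L(S_j;\emptyset,r)/\mathrm{vol}_j$.

All data are rational. We let $n\ge2$ bound $|V|$, $|\mathcal A|$, $B$, the total weight, and $r(V)/\min_v r_v$. For uniform rain on a grid, the last quantity is $|V|$.

**Observation 1** All quantities in (1) are nonincreasing in $D$ and nondecreasing in $r$. Moreover, $L(S;D,\lambda r)\le\lambda L(S;D,r)$ for $0<\lambda\le1$.

*Proof* Use induction from top to bottom and $(\lambda x-c)^+\le\lambda(x-c)^+$ for $c\ge0$. □

**Lemma 1** *Goal $j$ is met if and only if $L(S_j)\le\mathrm{vol}_j+c_D(S_j)$.*

*Proof* If a lake covers a pre-sink that properly contains $S_j$, the goal is violated. In this case, repeated use of (2) gives $L(S_j)>\mathrm{cap}(S_j)+c_D(S_j)$. Otherwise, the procedure above reaches $S_j$, and the claim follows from $\mathrm{thr}(S_j)\le\mathrm{vol}_j<\mathrm{cap}(S_j)$. □

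In particular, adding basins or reducing the rain never causes a met goal to be violated.

## 3 Mathematical Modeling

Let $G$ be planar, let all overloads be at most $K\ge1$, and let $0<\varepsilon<1/2$. Put

$$r'=(1-\varepsilon)r,\qquad \kappa=\lceil K/\varepsilon\rceil,\qquad\theta=\varepsilon/(2\kappa).$$

We enlarge $n$ so that it exceeds a sufficiently large constant, $1/\theta$, and the number of basins plus the number of nodes of the network below. This does not affect the form of the running time.

### 3.1 Construction of the Network

The *status quo* is the empty plan under rain $r'$, and $L'$ denotes its loads. Goals met in the status quo are set aside.

**Definition 1** A pre-sink $S$ is *wet* if $L'(S)\ge\mathrm{thr}(S)$, *full* if $L'(S)\ge\mathrm{cap}(S)$, and *relevant* if it contains the depression of a remaining goal. A *cluster* is a maximal wet pre-sink that is relevant.

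Clusters are disjoint. By Lemma 1, the depression of every remaining goal lies in a cluster.

**Definition 2** A node is *inner* if it is the top of a pre-sink with a relevant child. The components left after deleting the inner nodes are *pools*. A full pool that is not relevant is a *reservoir*. Inner nodes and pools are *sites*, and $H$ is the planar graph on the sites obtained by contracting each pool. A saddle is *special* if both children are relevant and at least one is full.

A pool is either a minimal depression or a non-relevant child of an inner saddle. The network $N$ has the following nodes.

- Every site $x$ has an *entry* $x^-$, which receives the rain $r'(x)$. Its capacity is $c_D(x)$ for an inner node, $\mathrm{cap}(x)+c_D(x)$ for a reservoir, and zero otherwise.
- Every child $A$ of a special saddle has a node $m_A$ without rain or capacity. If $A$ is full, it also has a node $\sigma_A$ with rain $r'(A)$ and capacity $\mathrm{cap}(A)+c_D(A)$.
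- Every goal has a node $\gamma_j$ with rain $r'(S_j)$ and capacity $\mathrm{vol}_j+c_D(S_j)$.

Its weighted arcs are as follows.

- A reservoir $Z$ with parent saddle $v$ has an arc $Z^-\to v^-$ of weight 1.
- For each child $A$ of a special saddle $v$, there is an arc $v^-\to m_A$ of weight $\rho(v,A)$. If $A$ is full, there are also arcs $v^-\to\sigma_A$ of weight $\rho(v,A)$ and $\sigma_A\to m_{A'}$ of weight 1.
- Let $e=(v,w)\in E$ lead from an inner node $v$ into its child $A$. If $v$ is special, the *source* of $e$ is $m_A$ and its *weight* is $\rho(v,w)/\rho(v,A)$. Otherwise, they are $v^-$ and $\rho(v,w)$. An arc of this weight leads from the source to the entry of the site containing $w$. Copies lead to every $\gamma_j$ such that $e$ enters $S_j$, and to every $\sigma_S$ such that $e$ enters $S$ from outside the parent of $S$.

Let $P$ be the matrix of total arc weights and $C(D)$ the vector of capacities. Writing $r'$ also for the rain in $N$, the *outflows* $u$ are defined by

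$$u=(r'+P^{\mathsf T}u-C(D))^+.\tag{3}$$

The nodes $\sigma_A$, the nodes $\gamma_j$, and the nodes $m_A$ with $A$ full are *hubs*. A hub belongs to the cluster containing its pre-sink. If a special saddle $v$ has a child $A$ that is not full, its *exit* is $v^+=m_A$. For every other site, put $x^+=x^-$. An arc between non-hubs then leads from the entry to the exit of one site, or from an exit to the entry of an adjacent site.

### 3.2 The Raindrop Walk

Let $\Gamma=(I-P^{\mathsf T})^{-1}$, which exists and is nonnegative by Lemma 2 below. The vector $\psi=\Gamma r'>0$ is the flow when nothing is stored. The *raindrop walk* $(X_t)$ traces this flow backwards. From $z$, it moves to $z'$ with probability $P(z',z)\psi(z')/\psi(z)$, and it dies with the remaining probability $r'(z)/\psi(z)$. Let $g(z,z')$ be the probability that the walk from $z$ visits $z'$, with $g(z,z)=1$.

Suppose that volumes $s_z\ge0$ are stored at the nodes. We call $\nu_z=\Gamma(z,z)s_z/\psi(z)$ the *normalized volume*. The expected number of visits to $z'$ from $z$ equals both $\Gamma(z,z')\psi(z')/\psi(z)$ and $g(z,z')\Gamma(z',z')$. Hence the share of the flow at $z$ that is held back is

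$$q_s(z):=\frac{(\Gamma s)(z)}{\psi(z)}=\sum_{z'}g(z,z')\,\nu_{z'}.\tag{4}$$

### 3.3 Layers

We derive a Markov chain $Q$ on the sites. Run the walk from $x^+$, stop it before its first hub, and record the sites it visits. Replace every detour $v,Z,v$ through a reservoir by $v$. If $x$ is not a reservoir, let $Q(x,y)$ be the probability that the second recorded site is $y$. For a reservoir $x$, use the same definition conditioned on the first step not leading to its parent saddle.

**Algorithm 1** CONSTRUCT-LAYERS

1. Let $W$ consist of an arbitrary site, which forms layer 0. Put $\eta=n^{-15}$.
2. While some site is outside $W$, perform steps 3 and 4. The sites they add form the next layer.
3. First for $M=Q$ and then for $M=Q^{\mathsf T}$:
   - Let $h(x)$ be the total $M$-weight of the paths from $x$ that end on first reaching $W$, with $h=1$ on $W$.
   - Every $x\notin W$ with $h(x)>0$ independently draws a pointer, choosing $y$ with probability $M(x,y)h(y)/h(x)$.
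   - For every $x\notin W$ with $h(x)\ge\eta$, add its pointer path to $W$ and keep these pointers.
4. Add all neighbors of $W$ in $H$, each with a pointer to an adjacent site of $W$.

The kept pointers form a spanning tree of $H$. Entries and exits get the layer of their site. Every cluster, together with its hubs, gets the layer of one of its sites, chosen arbitrarily.

The scheme treats windows of consecutive layers separately. It cuts each window recursively along pointer paths and guesses the shares (4) at a few portals on these paths. The precise formulation is given in Appendix 1.3.

## 4 Results

Let $\mathrm{OPT}$ be the largest value under rain $r$ of a plan of cost at most $B$. Running times omit a factor polynomial in the encoding length.

**Theorem 1** *Consider an instance as in Section 2 in which $G$ is planar and every goal has overload at most $K\ge1$. For $0<\varepsilon<1$, a randomized algorithm with running time $2^{(K\log n/\varepsilon)^{O(1)}}$ finds, with probability at least $1/2$, both of the following:*

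*(a) a plan of cost at most $B$ whose value under rain $(1-\varepsilon)r$ is at least $(1-\varepsilon)\mathrm{OPT}$;*

*(b) a plan of cost at most $(1+\varepsilon)B$ whose value under rain $(1-\varepsilon)r$ is at least $\mathrm{OPT}$.*

The running time is quasi-polynomial whenever $K/\varepsilon$ is polylogarithmic. If only the goals violated without basins are listed, the value is the averted damage. If some goals have overload above $K$, the theorem applies to the others.

**Theorem 2** *For every instance as in Section 2 and $0<\varepsilon<1$, a deterministic algorithm with running time polynomial in $n$ finds a plan of cost at most $\bigl(1+(1+1/\varepsilon)\ln(n^2/\varepsilon)\bigr)B$. Its damage under rain $(1-\varepsilon)r$ is at most $1+\varepsilon$ times the least damage achievable under rain $r$ with budget $B$.*

**Proposition 1**

*(a) On planar instances with overload at most 2, it is NP-hard to distinguish whether some plan of cost at most $B$ meets all goals under rain $r$, or none does under rain $0.8r$.*

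*(b) Without planarity, neither guarantee of Theorem 1 can be achieved, even for $K=2$, unless NP has randomized quasi-polynomial algorithms.*

*(c) If the actions are embankments as in [1], the distinction in (a) is NP-hard on planar instances with overload at most 11, even with an unlimited budget.*

Part (a) shows that the two guarantees of Theorem 1 cannot be merged, and part (c) shows that Theorem 1(b) does not extend to embankments, under the same complexity assumption as in (b).

## 5 Conclusion

Under bounded overload, the placement of retention basins on a planar terrain can be decomposed along raindrop paths with an arbitrarily small loss. This gives a theoretical answer to the decomposition question of [1] for the setting of Section 2. The exponent in the running time is large, and we make no claim about practical performance.

It remains open whether the scheme can be made polynomial and whether the dependence on $K$ can be removed. Buildings with several independent points of water entry are also not covered.

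## Appendix 1. Proof of Validity of the Approximation Scheme

### Appendix 1.1. Properties of the Network

**Observation 2**

(i) The children of a wet pre-sink are full, and hence wet.

(ii) If $A$ is full and its parent $S$ is not wet, then $d_A\ge\mathrm{cap}(A)$ in the status quo.

(iii) If $A$ is not full, then $\mathrm{sp}_A=0$ for every plan under rain $r'$.

*Proof* Part (i) follows from (2). For (ii), $L'(A)$ equals $d_A$ or $L'(S)-\mathrm{cap}(A')$, and the latter is less than $\mathrm{cap}(A)$. Part (iii) follows from $d_A\le L'(A)$ and Observation 1. □

**Lemma 2** *The only cycles of $N$ join a reservoir to its parent saddle, and $P$ has spectral radius below one. System (3) has a unique solution $u$, and $u\le\bar u$ for every $\bar u\ge0$ with $\bar u\ge r'+P^{\mathsf T}\bar u-C(D)$. Moreover,*
$$u(\gamma_j)=(L(S_j;D,r')-\mathrm{vol}_j-c_D(S_j))^+.$$

*Proof* Group the entry of each inner node $v$ with its reservoir and with the nodes $\sigma_A,m_A$ of its children. Arcs leaving this group lead to groups of lower inner nodes or to nodes without outgoing arcs. The only cycle within a group passes through a reservoir $Z$ and has weight $\rho(v,Z)<1$. This proves the first claim.

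Iterating (3) from zero gives an increasing sequence bounded by $\psi$, so a solution exists. The vector $e=(u-\bar u)^+$ satisfies $e\le P^{\mathsf T}e$ and thus vanishes. This also gives uniqueness.

We show from top to bottom that, for every terrain arc from an inner node $v$ into a relevant child $A$, its weight times the outflow of its source equals its flow in (1).

- If $v$ is special, then $u(m_A)=\rho(v,A)\,\mathrm{in}_v+\mathrm{sp}_{A'}$. Here Observation 2(iii) covers the case that $\sigma_{A'}$ is absent.
- If $A'=Z$ is a reservoir, then $u(v^-)=\mathrm{in}_v+u(Z^-)$ and $u(Z^-)=(d_Z+\rho(v,Z)u(Z^-)-\mathrm{cap}(Z)-c_D(Z))^+$. The solution is $u(Z^-)=\mathrm{sp}_Z/\rho(v,A)$.
- Otherwise, $\mathrm{sp}_{A'}=0$ and $u(v^-)=(\mathrm{in}_v-c_D(v))^+$.

All arcs entering $S_j$ are of this kind, which gives the formula for $u(\gamma_j)$. □

By the same induction, $\psi$ corresponds to (1) with $D=\emptyset$ and rain $r'$, where $\mathrm{sp}_A$ is replaced by $d_A$ if $A$ is full and by zero otherwise. Denote the flows and loads of this linear recursion by $f^\psi$ and $\Psi$. Then $L'\le\Psi$, and $\Psi$ does not increase from a pre-sink to its children.

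For a cluster $\Lambda$, let $N(\Lambda)$ consist of its hubs and the nodes of its sites. If $\sigma_\Lambda$ exists, we call it the *outlet* of $\Lambda$.

**Observation 3** Every arc leaving $N(\Lambda)$ starts at the outlet. Every neighbor of a hub of $\Lambda$ is another hub of $\Lambda$ or a node of a site in or adjacent to $\Lambda$.

*Proof* A terrain arc starting in $\Lambda$ ends in $\Lambda$ and enters only pre-sinks within $\Lambda$. All these pre-sinks are full, so their nodes $\sigma_A$ and $m_A$ are hubs of $\Lambda$. A reservoir in $\Lambda$ has its parent saddle in $\Lambda$. This leaves only the arc $\sigma_\Lambda\to m_{\Lambda'}$. By Observation 2(ii), the sibling $\Lambda'$ is not full, since otherwise the parent would be wet. So $m_{\Lambda'}$ is the exit of a site adjacent to $\Lambda$. Finally, if a terrain arc with head in $\Lambda$ has a hub $m_A$ as its source, then $A$ is wet and meets $\Lambda$, so $A\subseteq\Lambda$. □

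The next lemma is the only place where the overload is used.

**Lemma 3** *If $S_j$ lies in the cluster $\Lambda$, then $\psi(\gamma_j)\le\Psi(\Lambda)\le\kappa\,\mathrm{vol}_j$. A cluster contains at most $\kappa$ pairwise disjoint depressions. It has fewer than $\kappa$ special saddles and at most $4\kappa$ hubs other than goal nodes.*

*Proof* Compare the empty plan under $r$ and under $r'$. We claim that, on every arc leaving the top of a pre-sink that is not wet, the flows differ by at least $\varepsilon f^\psi$. This follows by induction from $r-r'\ge\varepsilon r'$. Indeed, by Observation 2(ii), a full child passes on every increase of $d_A$. The spill of any other child does not decrease. Hence

$$L(\Lambda;\emptyset,r)\ge L'(\Lambda)+\varepsilon\Psi(\Lambda)\ge\mathrm{thr}(\Lambda)+\varepsilon\Psi(\Lambda).$$

The siblings along the chain of pre-sinks from $\Lambda$ down to $S_j$ have total capacity at most $\mathrm{thr}(\Lambda)$. So (2) gives $K\,\mathrm{vol}_j\ge L(S_j;\emptyset,r)\ge\varepsilon\Psi(\Lambda)$. Also, $\psi(\gamma_j)=\Psi(S_j)\le\Psi(\Lambda)$.

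Two or more disjoint depressions in $\Lambda$ have total volume at most $\mathrm{thr}(\Lambda)\le\Psi(\Lambda)$, so there are at most $\kappa$ of them. The tree of relevant pre-sinks in $\Lambda$ therefore has at most $\kappa-1$ branchings. Each contributes four hubs, and the parent saddle of $\Lambda$ contributes at most two. □

**Lemma 4**

*(a) For every plan $D$, there is a vector $0\le s\le C(D)$ with $q_s\le1$ and with $q_s(\gamma_j)=1$ for every goal met under $r'$.*

*(b) Let $0\le s\le C(D)$. If $q_s\le1+\theta$ on the support of $s$ and $q_s(\gamma_j)\ge1-\theta$, then $D$ meets goal $j$ under rain $(1-2\varepsilon)r$.*

*Proof* (a) Take the volumes actually stored, $s=\min\{C(D),r'+P^{\mathsf T}u\}$. Then $u=\psi-\Gamma s$, and Lemmas 1 and 2 apply.

(b) Stopping the walk when it first hits the support of $s$ shows that $q_s\le1+\theta$ everywhere. Hence $\bar u=(1+\theta)\psi-\Gamma s$ is nonnegative, and it satisfies $\bar u=(1+\theta)r'+P^{\mathsf T}\bar u-s$. By Lemmas 2 and 3,

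$$u(\gamma_j)\le2\theta\,\psi(\gamma_j)\le\varepsilon\,\mathrm{vol}_j.$$

So $L(S_j;D,r')\le(1+\varepsilon)(\mathrm{vol}_j+c_D(S_j))$. By Observation 1, the goal is met under $r'/(1+\varepsilon)\ge(1-2\varepsilon)r$. □

### Appendix 1.2. Decomposition Along Raindrop Paths

Before any random choice is made, fix an optimal plan $D^*$. Let $s^*$ be its vector from Lemma 4(a), with normalized volumes $\nu^*$. Define

$$\Phi(z)=\bigl(g(z,z')\,\nu^*_{z'}\bigr)_{z'\in N},\qquad\delta=\theta/\log^5n,\qquad b=\lceil\delta^{-2}\log^3n\rceil .$$

By (4), $\|\Phi(z)\|_1\le1$. The algorithm does not know $\Phi$.

**Definition 3** A sequence of nodes is *tame* if it can be cut into at most $b$ consecutive blocks such that $\|\Phi(z)-\Phi(z')\|_1\le2\delta$ within each block. A sequence of sites $x_0,x_1,\dots$ is tame if $x_0^+,x_0^-,x_1^+,x_1^-,\dots$ is tame.

Subsequences of tame sequences are tame.

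**Lemma 5** *From any start, with probability at least $1-n^{-30}$, the raindrop walk can be cut into $O(\delta^{-2}\log^2n)$ such blocks.*

*Proof* Put $\Phi=0$ after death. Every coordinate of $\Phi(X_t)$ is a nonnegative supermartingale, since $g(\cdot,z')$ is a hitting probability. Let $t_0=0$. Let $t_{k+1}$ be the first time after $t_k$ at which the walk is dead or $\|\Phi(X_t)-\Phi(X_{t_k})\|_1>\delta$. If the walk is alive at that time, call it a *jump*. Cutting at the jumps gives blocks as required.

The function $\varphi(\alpha)=\alpha\ln(e/\alpha)$ is concave and increasing on $[0,1]$. Hence $\mathcal E(z)=\sum_{z'}\varphi(\Phi_{z'}(z))$ lies in $[0,1+\ln n]$. For $\alpha>0$ and $\beta\ge0$, the inequality $\ln x\ge2(1-x^{-1/2})$ gives

$$\varphi(\alpha)-\varphi(\beta)-\varphi'(\alpha)(\alpha-\beta)=\alpha-\beta+\beta\ln(\beta/\alpha)\ge(\sqrt\alpha-\sqrt\beta)^2.$$

Apply this to the coordinates of $\alpha=\Phi(X_{t_k})$ and $\beta=\Phi(X_{t_{k+1}})$. Coordinates that vanish in $\alpha$ also vanish in $\beta$. By optional stopping and $\varphi'\ge0$, the terms $\varphi'(\alpha_z)(\alpha_z-\beta_z)$ have nonnegative conditional expectation. By the Cauchy–Schwarz inequality,

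$$\sum_z(\sqrt{\alpha_z}-\sqrt{\beta_z})^2\ge\|\alpha-\beta\|_1^2/4.$$

So the expected decrease of $\mathcal E$ is at least $\delta^2/4$ times the probability of a further jump. The expected number of jumps is therefore at most $\mu=4(1+\ln n)/\delta^2$ from every start. By Markov's inequality and the strong Markov property, at least $k\lceil2\mu\rceil$ jumps occur with probability at most $2^{-k}$. Take $k=\lceil30\log_2n\rceil$. □

**Lemma 6** *The layers of two sites differ by at most one if the sites are adjacent, or if the chain $Q$ started at one visits the other with probability at least $\eta$. With probability at least $1-n^{-10}$, all paths added in step 3 of Algorithm 1 are tame when read in the direction of $Q$.*

*Proof* The walk enters a reservoir only from its parent saddle. By the Markov property, the recorded sequence of Section 3.3 is therefore a run of $Q$ whenever the start is not a reservoir. The chain is acyclic: it moves to higher inner nodes, or from a saddle to its reservoir and then above that saddle.

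The claim for adjacent sites follows from step 4. Suppose that the chain from $x$ visits $y$ with probability at least $\eta$. If $y\in W$, then $h(x)\ge\eta$ for $M=Q$. If $x\in W$, then $h(y)\ge\eta$ for $M=Q^{\mathsf T}$, as is seen by splitting the paths from $x$ to $y$ at their last site in $W$. This proves the first claim.

Apart from its first and last node, the node sequence of a run of $Q$ is a subsequence of a raindrop walk. For a run starting at a reservoir, this walk starts at the second site. By Lemma 5, a run fails to be tame with probability at most $n^{-30}$. Summing over starting sites and lengths, the $Q$-paths that are not tame have total weight at most $n^{-28}$.

The pointer path from $x$ equals a given path with probability equal to its weight divided by $h(x)$. So an added path fails to be tame with probability at most $n^{-13}$, whatever happened before. At most $2n^2$ paths are added. □

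**Lemma 7** *There is a number $R=O(\kappa^2\log n)$ such that, for every outcome of Algorithm 1, layers within a cluster differ by at most $R$, and the walk from any node stays within $R$ layers of its start with probability at least $1-n^{-10}$.*

*Proof* Call the minimal depressions and special saddles in a cluster $\Lambda$ its *terminal sites*. There are at most $2\kappa$ of them. At every other site of $\Lambda$, the outgoing arcs to non-hubs have total weight one and stay in $\Lambda$. So, for every site $x$ of $\Lambda$, there is a terminal site $y$ such that the hub-free walks from $x^-$ to $y^-$ have total $P$-weight at least $1/(2\kappa)$.

The raindrop walk from $y^-=y^+$ follows one of these walks backwards and dies at $x^-$ with probability at least $r'(x)/(2\kappa\psi(y^-))$. Since $\psi(y^-)\le\Psi(\Lambda)\le r'(V)$, this is at least $1/(2\kappa n)\ge\eta$. So $x$ is within one layer of a terminal site. As $\Lambda$ is connected, it occupies at most $6\kappa$ consecutive layers.

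Next, consider a maximal hub-free stretch of the walk. Unless it visits only one site, it is at the exit of a non-reservoir site $x$ no later than at its second site. From there it follows $Q$, apart from detours to adjacent reservoirs. By Lemma 6, the stretch stays within two layers of $x$ except with probability $n\eta$. Hubs lie on no cycle, so there are at most $n$ stretches.

Finally, an outlet $\sigma_\Lambda$ stores the volume $\mathrm{cap}(\Lambda)$ in the status quo, by Observation 2(ii). Lemma 3 gives $\psi(\sigma_\Lambda)\le\Psi(\Lambda)\le\kappa\,\mathrm{cap}(\Lambda)$, so its normalized volume is at least $1/\kappa$. By (4) and Lemma 4(a), the expected number of visited outlets is at most $\kappa$ from every start. As in Lemma 5, it is $O(\kappa\log n)$ except with probability $n^{-30}$.

By Observation 3, the walk enters a set $N(\Lambda)$ only at its outlet, and each step changes the layer by $O(\kappa)$. So the walk consists of $O(\kappa\log n)$ stays in clusters and hub-free stretches between them. Each of these changes the layer by $O(\kappa)$. □

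From now on, assume that all added paths are tame. For an interval $I$ of layers, let $N_I$ consist of the nodes of the sites in these layers and the hubs of the clusters lying entirely in these layers.

**Lemma 8** *In polynomial time, $N_I$ can be partitioned into bags that form a rooted tree of depth $O(\log n)$ with the following properties.*

*(i) The ends of every arc within $N_I$ lie in bags on a common root path.*

*(ii) All hubs of a cluster lie in one bag, whose subtree contains all sites of the cluster.*

*(iii) Every bag consists of $O(|I|)$ given tame sequences and the hubs of $O(|I|)$ clusters.*

*Proof* In $H$, delete the layers after $I$ and contract the connected set of layers before $I$. The result is planar and is spanned by the pointer tree. Within each layer, a root path consists of at most one site from step 4 and two subpaths of paths from step 3. Each of these $O(|I|)$ pieces is tame. Each meets at most one cluster, because arcs between non-hubs never leave a cluster.

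Given a spanning tree of a planar graph and a vertex set $U$, one can find two root paths whose removal leaves at most $2|U|/3$ vertices of $U$ in every component [9]. Start with the set $U$ of all sites in the layers $I$. Form a bag from the nodes of the sites of $U$ on the two paths, and recurse on the components of the rest of $U$.

Adjacent sites end up on a common root path. Since a cluster is connected, one of the bags that meet it is an ancestor of all the others. Put its hubs there. Property (i) for hubs follows from Observation 3. □

### Appendix 1.3. The Labeling Problem

We use the following special case of [10, Theorem 3.1].

**Theorem 3** (Dinitz, Kortsarz, and Li) *Consider a binary tree of depth $d$ with at most $\Delta$ possible labels per node. For each internal node, a set of allowed label triples for it and its two children is given, and a labeling is consistent if it uses only allowed triples. Each of several packing constraints assigns a cost in $[0,1]$ to every label. Suppose some consistent labeling has total cost at most 1 in every packing constraint. Then a randomized algorithm, with running time $\Delta^{O(d)}$ times a polynomial, returns a consistent labeling in which each total cost $Y$ satisfies $\mathbb E[(1+\frac1{2d})^Y]\le1+\frac1d$.*

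For at most $n$ packing constraints, Markov's inequality shows that all total costs are $O(d\log n)$ with probability at least $1-n^{-2}$.

Say that goal $j'$ *implies* goal $j$ if $S_{j'}\subseteq S_j$ and $\mathrm{lev}_{j'}\le\mathrm{lev}_j$. If $j$ is violated, a lake with surface above $\mathrm{lev}_j$ covers $S_j$, so $j'$ is violated too. Of two goals with intersecting depressions, one implies the other. By Lemma 3, the goals that a plan meets in a cluster are thus implied by at most $\kappa$ of them.

Fix a *window* $J$ of $O(R/\varepsilon)$ consecutive layers, and let $J^k$ be $J$ widened by $kR$ layers on both sides. The *goals of $J$* are those in clusters whose layer is in $J$. Apply Lemma 8 to $I=J^3$. By Lemma 7, $N_I$ contains every node whose layer is in $J^2$.

**Items** The *items* are the nodes with layer in $J^1$ and the basins at sites with layer in $J^2$. A node supplies to itself the part of its capacity that does not depend on $D$. A built basin $a$ supplies $c_a$ to each node with layer in $J^1$ whose capacity contains the term $c_a$.

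Attach every item as a leaf to the bag of its node or site. By Lemma 8(ii), an item supplies only nodes in its own bag and in ancestors of that bag. Insert auxiliary nodes and empty leaves to obtain a binary tree of depth $O(\log^2n)$.

**Labels** The label of a tree node repeats the labels of its ancestors and contains the following data.

- A bag *selects* at most $\kappa$ goals of $J$ from each cluster whose hubs it contains. Unselected goal nodes are ignored from now on; no walk from another node visits them.
- A bag cuts each of its sequences into at most $b$ blocks. The *portal* $\pi(z)$ of a node is the first node of its block. Hubs are their own portals.
- An item $i$ chooses, for each node it supplies, a stored volume of at most its supply. The normalized volume must be a multiple of $n^{-10}$ in $[0,1]$. A basin also chooses whether it is built, and stores nothing otherwise. Let $q_i$ be the function (4) for these volumes, and let $q=\sum_iq_i$.
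- Every tree node $t$ has *totals*: a cost in $\{0,\dots,B\}$, a value in $\{0,\dots,n\}$, and a multiple $F_t(p)\in[0,1]$ of $n^{-10}$ for every portal $p$ in the bags on its root path.

An item supplies $O(\kappa)$ nodes, and a root path has $(\kappa\log n)^{O(1)}$ portals. So there are $2^{(\kappa\log n)^{O(1)}}$ labels.

**Totals** We require the totals to add up along the tree, with the following meaning. The cost at $t$ is that of the basins built in its subtree. The value is the weight of the goals implied by those selected in its subtree. The number $F_t(p)$ is the sum of $q_i(p)$ over the items in its subtree, each term rounded down to a multiple of $n^{-10}$.

**Estimates** Let $z$ have its layer in $J^1$, and let $\tau_0,\dots,\tau_k$ be the bags from the root to the bag of $z$. Let $T_l$ be the first time at which the walk from $z$ is not in a bag of the subtree of $\tau_l$. By Lemma 8(i), at that time the walk is dead, outside $N_I$, or in one of $\tau_0,\dots,\tau_{l-1}$. Define

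$$\tilde q(z)=F_{\tau_k}(\pi(z))+\sum_{l=1}^k\mathbb E_z\bigl[F_{\tau_{l-1}}(\pi(X_{T_l}))-F_{\tau_l}(\pi(X_{T_l}))\bigr],$$

where the bracket is zero in the first two cases. This number is computable from the label of $\tau_k$ by solving linear systems. We require

$$\tilde q(z)\le1+\theta/2\ \text{ for all such }z,\qquad\tilde q(\gamma_j)\ge1-\theta/2\ \text{ for all selected }j.\tag{5}$$

**Packing Constraints** For every node $z$ in a sequence of a bag $\tau$, we require

$$\sum_{i\text{ below }\tau}|q_i(z)-q_i(\pi(z))|\le2\delta.\tag{6}$$

Labels that violate (6) on their own are deleted. These constraints force the portals to be representative for the computed plan, which may differ from $D^*$.

**Lemma 9** *If the totals add up and all left-hand sides of (6) are $O(\delta\log^3n)$, then $|q(z)-\tilde q(z)|\le\theta/4$ for every $z$ with layer in $J^1$.*

*Proof* Let $\mathcal I_l$ be the set of items below $\tau_l$. An item $i\in\mathcal I_{l-1}\setminus\mathcal I_l$ stores nothing in the subtree of $\tau_l$. By (4) and the strong Markov property, $q_i(z)=\mathbb E_z[q_i(X_{T_l})]$, where $q_i=0$ after death. Hence

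$$q(z)=\sum_{i\in\mathcal I_k}q_i(z)+\sum_{l=1}^k\mathbb E_z\Bigl[\sum_{i\in\mathcal I_{l-1}\setminus\mathcal I_l}q_i(X_{T_l})\Bigr].$$

Compare this with $\tilde q(z)$ term by term. The walk leaves $N_I$ with probability at most $n^{-10}$ by Lemma 7, and $q\le n^2$. So this event contributes an error of at most $n^{-8}$. If $X_{T_l}$ lies in $\tau_m$ with $m<l$, then $\mathcal I_{l-1}\subseteq\mathcal I_m$. Replacing $X_{T_l}$ by its portal therefore causes an error of $O(\delta\log^3n)$, and the same holds for replacing $z$ in the first term. Rounding contributes at most $n^{-9}$.

There are $O(\log n)$ terms, so the total error is $O(\delta\log^4n+n^{-7})\le\theta/4$. □

**Proposition 2** *Let $B_J$ be the cost of the basins of $D^*$ with layer in $J^2$, and let $\beta_J$ be the weight of the goals of $J$ that $D^*$ meets under $r$. Given these two numbers, in time $2^{(\kappa\log n)^{O(1)}}$ and with probability at least $1-n^{-2}$, one finds a plan of cost $B_J$ that meets goals of $J$ of weight at least $\beta_J$ under $(1-2\varepsilon)r$.*

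*Proof* Prescribe cost $B_J$ and value $\beta_J$ at the root. We first construct a labeling that satisfies all requirements.

Build the basins of $D^*$ with layer in $J^2$. In each cluster with layer in $J$, select at most $\kappa$ goals met by $D^*$ that imply all goals it meets there. Choose the blocks according to Definition 3. For every node $z$ with layer in $J^1$ that is not ignored, split $s^*_z$ among the items that supply $z$, and round the normalized volumes down.

Then $q\le q_{s^*}\le1$. The left-hand side of (6) is at most $\|\Phi(z)-\Phi(\pi(z))\|_1\le2\delta$. For a selected goal, the volumes dropped outside $J^1$ contribute to $q_{s^*}(\gamma_j)=1$ at most the probability that the walk leaves $J^1$. So $q(\gamma_j)\ge1-n^{-10}-n^{-8}$. Lemma 9 now gives (5).

Theorem 3, applied with (6) divided by $2\delta$, therefore returns a labeling in which the totals add up and (5) holds. With the stated probability, the left-hand sides of (6) are $O(\delta\log^3n)$. By Lemma 9, we have $q\le1+\theta$ wherever water is stored, and $q(\gamma_j)\ge1-\theta$ for every selected goal. By Lemma 4(b), the built basins meet the selected goals, and hence the goals these imply. □

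### Appendix 1.4. Proof of Theorem 1

Run Algorithm 1 and put $\Pi=\lceil4R/\varepsilon\rceil$.

For (a), use windows of $\Pi-4R$ layers separated by gaps of $4R$ layers. The intervals $J^2$ are disjoint, so $\sum_JB_J\le B$. Every layer lies in a gap for at most an $\varepsilon$ fraction of the $\Pi$ offsets. For some offset, $\sum_J\beta_J$ plus the weight of the goals set aside is therefore at least $(1-\varepsilon)\mathrm{OPT}$.

For (b), use consecutive windows of $\Pi$ layers, so that no goal is lost. On average over the offsets, a layer lies in $1+4R/\Pi$ intervals $J^2$. For some offset, therefore, $\sum_JB_J\le(1+\varepsilon)B$.

For every offset, every window, and every possible pair $(B_J,\beta_J)$, run the algorithm of Proposition 2. Abort it when its time bound is exceeded, and evaluate any output by (1). Then choose one plan per window by the knapsack dynamic program, with budget $B$ or $(1+\varepsilon)B$, and take the union. The union meets every goal met by one of its parts.

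At most $n$ windows contain layers. By Lemma 6 and Proposition 2, both guarantees thus hold under rain $(1-2\varepsilon)r$ with probability at least $1/2$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

## Appendix 2. Proof of Theorem 2

We combine Wolsey's inequalities for submodular covering [13] with the round-or-cut use of the ellipsoid method [14].

Let $\mathrm{ex}_j(D)=(L(S_j;D,r)-\mathrm{vol}_j-c_D(S_j))^+$. Nonincreasing supermodular set functions are closed under nonnegative combinations and under composition with nondecreasing convex functions. By (1), $\mathrm{ex}_j$ is therefore nonincreasing and supermodular.

For $\omega=0,1,\dots,n$ in turn, consider the set of $(\xi,\zeta)$, with entries $\xi_a,\zeta_j\in[0,1]$, that satisfy $\sum_a\mathrm{cost}_a\xi_a\le B$, $\sum_j\mathrm{weight}_j\zeta_j\le\omega$, and

$$\sum_a\xi_a\bigl(\mathrm{ex}_j(D)-\mathrm{ex}_j(D\cup\{a\})\bigr)\ge(1-\zeta_j)\,\mathrm{ex}_j(D)\qquad\text{for all }j\text{ and }D.\tag{7}$$

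If $\omega$ is the optimal damage, supermodularity shows that the indicator vectors of an optimal plan and of its violated goals are feasible.

Given a point that satisfies all constraints except possibly (7), let $\mathrm{ex}$ be the sum of $\mathrm{ex}_j$ over the goals with $\zeta_j\le1/(1+\varepsilon)$. Start with $D=\emptyset$, and repeat the following while $\mathrm{ex}(D)>\varepsilon\min_vr_v$. Test (7) for the current $D$, and return any violated inequality to the ellipsoid method. If there is none, add the basin with the largest decrease of $\mathrm{ex}$ per unit cost. By (7), this rate is at least $\varepsilon\,\mathrm{ex}(D)/((1+\varepsilon)B)$.

If the polytope is nonempty, the ellipsoid method reaches in polynomial time a point for which this loop finishes. Since $\mathrm{ex}(\emptyset)\le n\,r(V)\le n^2\min_vr_v$, the cost before the last step is at most $(1+1/\varepsilon)B\ln(n^2/\varepsilon)$. The last step costs at most $B$.

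Every goal in the sum ends with $\mathrm{ex}_j(D)\le\varepsilon\min_vr_v\le\varepsilon L(S_j;D,r)$. By Observation 1 and Lemma 1, it is met under $(1-\varepsilon)r$. The other goals have weight at most $(1+\varepsilon)\omega$. We return the plan for the first $\omega$ that succeeds. □

## Appendix 3. Proof of Proposition 1

In both constructions, a *pit* is a node without outgoing arcs that is deep enough never to fill. Every node has at most two outgoing arcs, so saddles are simple. All nodes whose rain is not specified share a total rain volume of $0.01$ equally.

(a) Take a connected graph of maximum degree three. Replace each edge by a pit with a goal of volume $1.1$ and weight 1. Replace each vertex by a peak with rain 3, a single outgoing arc, and a basin of volume 3 and cost 1. A binary tree splits the outflow of the peak into three equal parts. These go to the pits of the incident edges or to private pits without goals.

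The pit of an edge receives at most $1.01$ under $r$ if a basin is built at one of its ends. Otherwise, it receives at least $1.6$ even under $0.8r$. So, under any rain $\lambda r$ with $0.8\le\lambda\le1$, the met goals are exactly the covered edges. The overloads are at most $2.01/1.1<2$. The construction preserves planarity, and vertex cover is NP-hard on planar graphs of maximum degree three [15].

(b) Apply the same construction to a connected cubic graph and try all budgets. If $B$ is the size of a minimum vertex cover, there are at most $3B$ edges. For $\varepsilon\le0.2$, either guarantee of Theorem 1 then yields a vertex cover of size at most $(1+3\varepsilon)B$. Vertex cover on cubic graphs is APX-hard [16].

(c) We reduce from planar monotone rectilinear 3-SAT [17], where the variables lie on a line, with the positive clauses above it and the negative clauses below it. We may assume that the formula is connected. Let it have $m$ clauses. A clause with $k\le3$ literals becomes a pit with a goal of volume $k-0.9$.

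A variable becomes a peak with rain $m$ and arcs of ratios $0.99$ and $0.01$ to two literal nodes $x$ and $\bar x$. Each literal node splits its water through a binary tree into $m$ equal parts. These go to the pits of its clauses or to private pits. The resulting graph is planar.

For each variable, an embankment can lift $x$ above the peak, after which all water from the peak flows to $\bar x$. Call a literal false if it receives the larger share, so that sets of embankments correspond to truth assignments. The pit of a satisfied clause receives at most $k-0.98$ under $r$. The pit of an unsatisfied clause receives at least $0.8\cdot0.99\,k>k-0.9$ under $0.8r$. The overloads are at most $(k+0.01)/(k-0.9)<11$. □
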